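# On exact distribution-free confidence bounds for high breakdown location and scale functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a confidence bound exact if the value of the functional is the prescribed quantile of the bound under every distribution of the i.i.d. observations. We show that a real functional which has a finite exact bound for one level and one sample size has randomized exact bounds for all levels and sample sizes. These are asymptotically most accurate under a non-degeneracy condition. We deduce that there are affinely equivariant location and scale functionals whose intervals have precisely the nominal coverage at every continuous distribution and at least this coverage at all others. The location functional has breakdown point 1/2, and both Gaussian efficiencies can be made arbitrarily close to one.

## 1 Contents

Section 2 describes the problem, the results and earlier work. Exact bounds are defined in Section 3, where the main theorem is stated. Its proof rests on a test which is constructed in Section 4 and inverted in Section 5. In Section 6 the theorem is applied to location and scale, and exactness is compared with locally uniform linearity. Section 7 gives further examples.

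## 2 Introduction

Davies [6] asked for measures of location and scale, with upper and lower bounds, which can be used when no central model is available. Besides equivariance, a high breakdown point and good performance at several challenges, he required the sampling quantiles underlying the bounds to be insensitive to the distribution of the data. He obtained this stability from locally uniform linearizability. His approximation region is conservative by construction, but in practice it is replaced by a bootstrap or normal approximation. The error is then of order $\log n/\sqrt n$, with a constant which depends on the unknown distribution. Later results on uniform asymptotics, such as those of Salibian-Barrera and Zamar [18] and Dudley, Sidenko and Wang [8], are also limit theorems over restricted families.

The strongest form of stability is that the quantiles do not depend on the distribution at all, whatever the sample size. The sign interval for the median has this property (see Yohai and Zamar [25] for its robustness), but its Gaussian efficiency is $2/\pi$. The Wilcoxon interval (Lehmann [12]) has efficiency $3/\pi$, but its exactness rests on symmetry. For the mean there is no useful interval at all (Bahadur and Savage [1]). We ask whether the following can be had together, without any assumption of symmetry:

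E1 Affine equivariance

E2 A high breakdown point

E3 Precisely the nominal coverage for every sample size and every continuous distribution

E4 Asymptotic efficiency arbitrarily close to one at given symmetric challenges.

The answer is yes if auxiliary randomization is allowed, as it must be for the sign interval at a general level. Theorem 3.1 shows that whenever finite exact bounds exist at all, exactness costs nothing to first order, provided the problem is non-degenerate. It applies for example to the Hodges-Lehmann functional of an asymmetric distribution and to Kendall's tau. Corollary 6.1 gives E1-E4 for location, and for scale with E4 at the Gaussian challenge. Theorem 6.2 shows that a locally uniformly linearizable equivariant location functional has no finite equivariant exact bound, so the class considered in [6] has to be left.

The closest results we know of each give up something.

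- The intervals of Romano and Wolf [16] for a bounded mean are efficient and valid in finite samples, but conservative.
- Studentized permutation tests (Chung and Romano [5]) are exact under exchangeability but only asymptotically valid on the rest of the hypothesis.
- Reducing disjoint blocks of observations to coin tosses, as in Schlag [19], is exact but inefficient.

The combination of equality and efficiency appears to be new for functionals defined by kernels of arbitrary order. Equality also gives unbiased tests and exactly median unbiased estimators.

Two old ideas enter the proof. The first is to obtain similar tests by adding an unbiased estimator of zero to a constant (Wijsman [24], Linnik [13]). Under moment constraints these estimators have a leave-one-out form (Hoeffding [11]). The second is Stein's equation [21] for locally dependent variables (Baldi and Rinott [2]). Instead of bounding the error in Stein's identity we make the error part of the test. The work lies in keeping the result between zero and one and monotone, so that it can be inverted.

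## 3 Exact bounds

### 3.1 Notation and definition

The observations $X_1,\dots,X_n$ are i.i.d. with distribution $P$ on some measurable space. A statistic may also depend on auxiliary random variables which are independent of the data and have a known distribution. We write $\Phi$, $\phi$ and $z_\alpha$ for the standard normal distribution function, density and $\alpha$-quantile.

A statistic $C$ with values in $[-\infty,\infty]$ is an *exact bound* of level $\alpha\in(0,1)$ for the real functional $T$ if
$$\mathbf P_P(C>T(P))\le\alpha\le\mathbf P_P(C\ge T(P))\tag{1}$$
for all $P$ in the domain of $T$. Thus $C$ is both an upper bound of level $\alpha$ and a lower bound of level $1-\alpha$. If $C\le C'$ are exact of levels $\alpha<\alpha'$, then $[C,C']$ covers $T(P)$ with probability at least $\alpha'-\alpha$. Equality holds if neither bound has an atom at $T(P)$.

Let $t$ be a real-valued statistic of $k$ observations, let $H_P$ be its distribution function, and let $0<\beta<1$. Following Serfling [20] we call $T$ a *U-quantile functional* if
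$$H_P(T(P)-0)\le\beta\le H_P(T(P))\quad\text{for all }P.\tag{2}$$
For finite $C$, condition (1) is (2) with $t=C$, $k=n$ and $\beta=1-\alpha$. Hence a functional with a finite exact bound for a single level and sample size is the restriction of a U-quantile functional.

By permuting the observations at random we may suppose that
$$h_\theta(x_1,\dots,x_k)=\beta-\mathbf P(t(x_1,\dots,x_k)\le\theta)$$
is symmetric. It lies in $[-1,1]$ and is non-increasing in $\theta$. We put
$$h_{1,\theta}(x)=\mathbf E_Ph_\theta(x,X_2,\dots,X_k),\qquad\mu(P,\theta)=\beta-H_P(\theta),\qquad\zeta(P,\theta)=\operatorname{Var}_Ph_{1,\theta}(X_1).$$
We call $P$ *regular* if $H_P$ has a finite positive derivative at $T(P)$ and $\zeta(P,T(P))>0$. The influence function and asymptotic variance are then
$$I(x,T,P)=\frac{k\,h_{1,T(P)}(x)}{H_P'(T(P))},\qquad\sigma(T,P)^2=\int I(x,T,P)^2\,dP(x).$$

### 3.2 The main theorem

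**Theorem 3.1** *Let $T$ be a U-quantile functional. There exist randomized statistics $C_{n,\alpha}$, $n\ge1$, $0<\alpha<1$, which are non-decreasing in $\alpha$ and have the following properties.*

*(a) $C_{n,\alpha}$ satisfies (1) for every $n$, $\alpha$ and $P$. Both inequalities are equalities if $H_P$ is continuous at $T(P)$. For $n\ge n(\alpha,\beta,k)$ the bound is finite for every sample.*

*(b) If $P$ is regular then*
$$C_{n,\alpha}=T(P)+\frac1n\sum_{i=1}^nI(X_i,T,P)+\frac{z_\alpha\sigma(T,P)}{\sqrt n}+o_p(n^{-1/2}).$$

*(c) Let $\zeta_0>0$ and let $C_n'$ be any statistics with $\mathbf P_Q(C_n'\ge T(Q))\ge\alpha$ for all $Q$. Then*
$$\limsup_{n\to\infty}\ \sup\big\{\mathbf P_P(C_{n,\alpha}>\theta)-\mathbf P_P(C_n'>\theta)\big\}\le0,$$
*the supremum being over all $P$ and $\theta\ge T(P)$ with $\zeta(P,\theta)\ge\zeta_0$. If $\mathbf P_Q(C_n''\le T(Q))\ge1-\alpha$ for all $Q$, the same holds for $\mathbf P_P(C_{n,\alpha}<\theta)-\mathbf P_P(C_n''\le\theta)$ and $\theta<T(P)$.*

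*(d) If $t$ is a non-randomized symmetric function on $\mathbb R^k$ which is non-decreasing in each argument, then (c) holds without the restriction on $\zeta$.*

By (b) the randomization has no first order effect at a regular $P$. There $C_{n,1/2}$ is an exactly median unbiased estimator with asymptotic variance $\sigma(T,P)^2$. In the situation of (d) both exactness and asymptotic optimality hold uniformly over all distributions on the line.

## 4 An exact test

### 4.1 Statement

Let $\sim$ be a reflexive and symmetric relation on $\{1,\dots,N\}$ and let $0<\gamma\le1$. For $a\in[-1,1]^N$ we define
$$w(a)=\frac1{\gamma N}\sum_ia_i,\qquad v(a)=\frac1{\gamma^2N^2}\sum_i\sum_{j\sim i}a_ia_j$$
and impose two conditions.

G1 For each $i$ there are at most $\gamma^2N$ indices $j\sim i$.

G2 $v(a)\ge-\gamma^2$ for all $a\in[-1,1]^N$.

Note that G1 implies $v(a)\le1$. A random vector $A$ in $[-1,1]^N$ is called *compatible* if each $A_i$ is independent of $(A_j:j\not\sim i)$. For $s>0$ and $v>-s^2$ we write
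$$\lambda_\alpha(w,v)=\Phi\left(\frac{w+z_\alpha\sqrt{v+s^2}}{s}\right),$$
with $\lambda_\alpha=0$ for $\alpha\le0$ and $\lambda_\alpha=1$ for $\alpha\ge1$. For small $s$ this is a smoothed version of the test which rejects when $w/\sqrt v>z_{1-\alpha}$.

**Theorem 4.1** *There is an absolute constant $\kappa\ge2$ such that the following holds. Let $r\ge2$ be an integer, let $s=1/r$, and suppose G1 and G2 hold with $\gamma\le s^\kappa$. Then there is a continuous function $R:[0,1]\times[-1,1]^N\to[0,1]$ with these properties:*

*(a) $R(0,a)=0$, $R(1,a)=1$ and $R(\alpha',a)-R(\alpha,a)\ge s(\alpha'-\alpha)/2$ for $\alpha<\alpha'$.*

*(b) $R(\alpha,a)$ is non-decreasing in each $a_i$.*

*(c) For compatible $A$ we have $\mathbf ER(\alpha,A)\le\alpha$ if all $\mathbf EA_i\le0$, and $\mathbf ER(\alpha,A)\ge\alpha$ if all $\mathbf EA_i\ge0$.*

*(d) $\lambda_{\alpha-s}(w(a),v(a))-2s\le R(\alpha,a)\le\lambda_{\alpha+s}(w(a),v(a))+2s$.*

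### 4.2 Unbiased estimators of zero

Let $a^{(i)}$ be obtained from $a$ by setting $a_j=0$ for all $j\sim i$. For a function $g$ on $\mathbb R\times[-\gamma^2,1]$ we define
$$\mathcal Sg(a)=\frac1{\gamma N}\sum_ia_i\,g\big(w(a^{(i)}),v(a^{(i)})\big),\qquad\mathcal Lg=wg-vg_w,$$
where the subscripts $w$ and $v$ denote partial derivatives. For compatible $A$ and continuous $g$,
$$\mathbf E\,\mathcal Sg(A)=\frac1{\gamma N}\sum_i\mathbf EA_i\ \mathbf Eg\big(w(A^{(i)}),v(A^{(i)})\big).\tag{3}$$
The next lemma is deterministic. We put $\omega(w)=1/(1+w^2)$.

**Lemma 4.1.** *Suppose G1 and G2 hold. Let $g$ be three times continuously differentiable, and suppose that $wg_v$ and all partial derivatives of $g$ of orders one to three are bounded in absolute value by $M\omega(w)$. Then for all $a$ and $j$*
$$\mathcal Sg(a)=\mathcal Lg+O(M\gamma\omega),\tag{4}$$
$$\gamma N\frac{\partial}{\partial a_j}\mathcal Sg(a)=(\mathcal Lg)_w+O(M\gamma\omega).\tag{5}$$
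*The right hand sides are evaluated at $(w(a),v(a))$ and the constants are absolute.*

PROOF: Write $w,v$ for $w(a),v(a)$ and $w_i,v_i$ for $w(a^{(i)}),v(a^{(i)})$. Put $D_i(a)=(\gamma N)^{-1}\sum_{j\sim i}a_j$. The definitions and G1 give
$$w_i=w-D_i(a),\qquad|D_i(a)|\le\gamma,\qquad|v_i-v|\le2\gamma^2,\qquad\frac1{\gamma N}\sum_ia_iD_i(a)=v.$$
As $\omega(w')\le3\omega(w)$ for $|w'-w|\le1$, a Taylor expansion gives
$$g(w_i,v_i)=g(w,v)-D_i(a)g_w(w,v)+O(M\gamma^2\omega).$$
Multiplying by $a_i/(\gamma N)$ and summing proves (4). Only the bounds on $g_v$ and $g_{ww}$ were used, so (4) also holds with $g_w$ or $g_v$ in place of $g$.

We have $\gamma N\,\partial w/\partial a_j=1$ and $\gamma N\,\partial v/\partial a_j=2D_j$. The left hand side of (5) is therefore
$$g(w_j,v_j)+\frac1{\gamma N}\sum_{i\not\sim j}a_ig_w(w_i,v_i)+\frac2{\gamma N}\sum_{i\not\sim j}a_iD_j(a^{(i)})g_v(w_i,v_i).\tag{6}$$
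The first term is $g(w,v)+O(M\gamma\omega)$. There are at most $\gamma^4N^2$ pairs $(i,l)$ with $i\sim l\sim j$, so
$$\sum_i|D_j(a^{(i)})-D_j(a)|\le\gamma^3N.$$
Replacing $D_j(a^{(i)})$ by $D_j(a)$ thus changes (6) by $O(M\gamma^2\omega)$. Including the terms $i\sim j$ in the two sums changes it by $O(M\gamma\omega)$. By (4), expression (6) equals
$$g+\mathcal L(g_w)+2D_j(a)\mathcal L(g_v)+O(M\gamma\omega).$$
Here $g+\mathcal L(g_w)=(\mathcal Lg)_w$, $|D_j(a)|\le\gamma$ and $|\mathcal L(g_v)|\le2M\omega$. This proves (5). □

### 4.3 The construction

In this section $O_r(\cdot)$ denotes a bound whose constant is at most an absolute power of $r$. For $s\le\alpha\le1-s$ and $-s^2/2\le v\le1$ we define
$$g^\alpha(w,v)=\int_0^1\frac{\phi(y)}{\tau}\,du,\qquad\tau=\sqrt{s^2+(1-u^2)v},\qquad y=\frac{uw+z_\alpha\sqrt{v+s^2}}{\tau}.$$
This is the semigroup solution of Stein's equation (Barbour [3]).

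**Lemma 4.2.** *We have $g^\alpha>0$ and $\mathcal Lg^\alpha=\lambda_\alpha-\alpha$. The bounds required in Lemma 4.1 hold for $g^\alpha$ with $M=O_r(1)$.*

PROOF: Write $g=g^\alpha$. The function $\Phi(y)$ equals $\alpha$ at $u=0$ and $\lambda_\alpha$ at $u=1$. Its derivative in $u$ is $\phi(y)(w/\tau+uvy/\tau^2)$. As $g_w=-\int_0^1uy\phi(y)\tau^{-2}du$, integration gives
$$wg=\lambda_\alpha-\alpha+vg_w.\tag{7}$$

Both $\tau^2$ and $v+s^2$ lie in $[s^2/2,2]$, and $|z_\alpha|\le r$. Every partial derivative of $\phi(y)/\tau$ in $(w,v)$ is $\phi(y)$ times a polynomial in $y,u,z_\alpha,1/\tau$ and $(v+s^2)^{-1/2}$. Hence $g$ and its derivatives up to order five are $O_r(1)$. The derivatives of $\lambda_\alpha$ of orders one to four have the same form with $u=1$. There $1+w^2=O_r(1+y^2)$, so they are $O_r(\omega)$.

Differentiating (7) gives
$$w\,\partial_w^p\partial_v^qg=\partial_w^p\partial_v^q(\lambda_\alpha-\alpha)-p\,\partial_w^{p-1}\partial_v^qg+v\,\partial_w^{p+1}\partial_v^qg+q\,\partial_w^{p+1}\partial_v^{q-1}g.$$
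A first application shows that $g$ and its derivatives up to order four are $O_r(\omega^{1/2})$. A second shows that those of orders one to three are $O_r(\omega)$. A third, with $p=0$ and $q=1$, gives $wg_v=O_r(\omega)$. □

The function $\alpha+\mathcal Sg^\alpha$ has the correct mean but need not be monotone, because the slope of $\lambda_\alpha$ decays faster than the error in (5). To repair this we use
$$g^*(w)=\frac{\arctan(w/3)}{w}=\int_0^1\rho(uw)\,du,\qquad\rho(x)=\frac3{9+x^2}.$$
This function is positive and satisfies the conditions of Lemma 4.1 with an absolute $M$. From $|\rho'|\le1/9$ and $|\rho''(x)|\le2/(9+x^2)$ we obtain $|g^*_w|\le1/9$ and $|g^*_{ww}|\le2/(9+w^2)$. Hence for $|v|\le1$
$$|\mathcal Lg^*|\le2,\qquad(\mathcal Lg^*)_w=\rho(w)-vg^*_{ww}\ge\omega(w)/9.\tag{8}$$

PROOF OF THEOREM 4.1: As $\kappa\ge2$ we have $\gamma^2\le s^2/2$, so the functions above are defined on the required range. Put $G^0=G^1=0$ and
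$$G^\alpha=(1-s)g^\alpha+\frac{s^2}{10}\,g^*\qquad\text{for }\alpha=s,2s,\dots,1-s.$$
Interpolate linearly in $\alpha$ and define
$$R(\alpha,a)=\alpha+\mathcal SG^\alpha(a).$$
As $G^\alpha\ge0$, part (c) follows from (3).

By (4), (8) and Lemma 4.2, at each interior grid point
$$R(\alpha,a)=(1-s)\lambda_\alpha+s\alpha+e_\alpha,\qquad|e_\alpha|\le s^2/5+O_r(\gamma)\le s^2/4,$$
provided $\kappa$ is large enough. At $\alpha=0$ and $\alpha=1$ the same formula holds with $e_\alpha=0$. Since $\lambda_\alpha$ increases with $\alpha$, the function $R$ increases by at least $s^2/2$ from one grid point to the next. This gives (a) and shows that $0\le R\le1$. At grid points we also have $|R-\lambda_\alpha|\le2s$, which together with (a) gives (d).

Finally $(\lambda_\alpha)_w\ge0$, so (5) and (8) give at interior grid points
$$\gamma N\frac{\partial R}{\partial a_j}\ge\Big(\frac{s^2}{90}-O_r(\gamma)\Big)\omega\ge0$$
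for large enough $\kappa$. Interpolation preserves this, which proves (b). □

## 5 From tests to bounds

### 5.1 Exactness

We set aside $m=\lfloor\sqrt n\rfloor$ disjoint blocks of $k$ observations. Their purpose is to make the bounds finite. Let $X_1,\dots,X_{n_0}$, $n_0=n-km$, be the remaining observations, and suppose first that $n_0\ge4^\kappa k^2$.

The indices of Section 4 are now the $N=\binom{n_0}k$ subsets $S$ of size $k$ of $\{1,\dots,n_0\}$, with $S\sim S'$ if they intersect. We take $\gamma=k/\sqrt{n_0}$ and $r=\lfloor\gamma^{-1/\kappa}\rfloor$. For fixed $S$ the average of $|S\cap S'|$ is $\gamma^2$, so G1 holds. Further, $|S\cap S'|$ differs from the indicator of $S\sim S'$ by at most $\binom{|S\cap S'|}2$, whose average is at most $\gamma^4/2$. If $\bar a_i$ denotes the mean of $a_S$ over the sets containing $i$, it follows that
$$\Big|v(a)-\frac1{n_0}\sum_{i=1}^{n_0}\bar a_i^{\,2}\Big|\le\frac{\gamma^2}2.\tag{9}$$
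This gives G2. With $R$ as in Theorem 4.1 we put
$$A_S(\theta)=h_\theta(X_i:i\in S),\qquad R_\alpha(\theta)=R(\alpha,A(\theta)).$$
The vector $A(\theta)$ is compatible. If $n_0<4^\kappa k^2$ we instead take $m=\lfloor n/k\rfloor$ and $R_\alpha(\theta)=\alpha$.

Let $Y_1,\dots,Y_m$ be the values of $t$ on the blocks, calculated with independent auxiliary variables. Let $J(\theta)$ be the number of $Y_j\le\theta$, and let $F$ be the binomial $(m,\beta)$ distribution function. With a further uniform variable $U$ we set
$$V(\theta)=(1-U)F(J(\theta)-1)+UF(J(\theta)).$$
This is non-decreasing in $\theta$ and independent of $R_\alpha(\theta)$. It is uniform if $H_P(\theta)=\beta$, stochastically larger if $H_P(\theta)>\beta$, and stochastically smaller if $H_P(\theta)<\beta$. We define
$$\mathcal E_\theta=\{V(\theta)\le R_\alpha(\theta)\},\qquad C_{n,\alpha}=\sup\{\theta:\mathcal E_\theta\text{ occurs}\}.$$
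By Theorem 4.1 the events $\mathcal E_\theta$ increase with $\alpha$ and decrease with $\theta$. Hence $C_{n,\alpha}$ is measurable and non-decreasing in $\alpha$, and
$$\{C_{n,\alpha}>\theta\}\subset\mathcal E_\theta\subset\{C_{n,\alpha}\ge\theta\}.\tag{10}$$
If $t$ is a location or scale statistic which is equivariant under increasing affine transformations, then so is $C_{n,\alpha}$.

PROOF OF THEOREM 3.1 (a): At $\theta=T(P)$ we have $\mu(P,\theta)\le0$, so $\mathbf P(\mathcal E_\theta)\le\mathbf ER_\alpha(\theta)\le\alpha$. For $\theta<T(P)$ we have $\mu(P,\theta)\ge0$ and both inequalities are reversed. On using (10) and letting $\theta$ increase to $T(P)$ we obtain (1).

Suppose $H_P$ is continuous at $T(P)$ and let $\theta\to T(P)$. Then $A(\theta)\to A(T(P))$ in $L^1$, and $V(\theta)=V(T(P))$ with probability tending to one. As $R$ is continuous and $V(T(P))$ is uniform, $\mathbf P(\mathcal E_\theta)\to\alpha$. By (10) both probabilities in (1) equal $\alpha$.

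For large $n$, Theorem 4.1 (a) gives
$$s\alpha/2\le R_\alpha(\theta)\le1-s(1-\alpha)/2,\qquad s\ge n^{-1/2}.$$
We also have $V(\theta)\le(1-\beta)^m$ for $\theta<\min Y_j$ and $V(\theta)\ge1-\beta^m$ for $\theta\ge\max Y_j$. Thus $\min Y_j\le C_{n,\alpha}\le\max Y_j$ for $n\ge n(\alpha,\beta,k)$. □

### 5.2 Asymptotics

In the next lemma $P$ and $\theta$ may depend on $n$, and $n$ may run through a subsequence. We abbreviate $\mu(P,\theta)$ to $\mu$.

**Lemma 5.1.** *Suppose $\sqrt n\mu\to c$. If $c=\infty$ then $\mathbf P(\mathcal E_\theta)\to1$, and if $c=-\infty$ then $\mathbf P(\mathcal E_\theta)\to0$. If $c$ is finite and $\zeta(P,\theta)\to\zeta>0$, then with probability tending to one $\mathcal E_\theta$ occurs if and only if*
$$\frac1{\sqrt n}\sum_{i=1}^n(h_{1,\theta}(X_i)-\mu)+\frac ck+z_\alpha\sqrt\zeta>0.$$
*In this case $\mathbf P(\mathcal E_\theta)\to\Phi(z_\alpha+c/(k\sqrt\zeta))$.*

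PROOF: As $|h_\theta|\le1$, Hoeffding's variance formula [10] gives
$$\mathbf E\Big(w(A(\theta))-\frac\mu\gamma-\frac1{\sqrt{n_0}}\sum_{i\le n_0}(h_{1,\theta}(X_i)-\mu)\Big)^2\le\frac1{n_0},\qquad\mathbf E\big(\bar A_i(\theta)-h_{1,\theta}(X_i)\big)^2\le\frac k{n_0}.$$
The second inequality and (9) show that $v(A(\theta))=\zeta(P,\theta)+\mu^2+o_p(1)$. Note also that $n_0/n\to1$ and $s\to0$.

If $c=\pm\infty$ then $w\to\pm\infty$ in probability, so by Theorem 4.1 (d) $R_\alpha(\theta)$ tends to one or zero respectively. The stochastic ordering of $V(\theta)$ gives the claim.

If $c$ is finite then $w\Rightarrow N(c/k,\zeta)$ and $v\to\zeta$. By Theorem 4.1 (d), $R_\alpha(\theta)$ differs by $o_p(1)$ from the indicator of $w+z_\alpha\sqrt\zeta>0$. Since $m\mu^2\to0$, the distribution of $J(\theta)$ approaches the binomial $(m,\beta)$ distribution in total variation. Hence $V(\theta)$ is asymptotically uniform and the lemma follows. □

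PROOF OF THEOREM 3.1 (b): Fix $x$ and take $\theta=T(P)+x/\sqrt n$. Then $\sqrt n\mu\to-xH_P'(T(P))$. Moreover $h_{1,\theta}\to h_{1,T(P)}$ in $L^2(P)$, since the kernels are bounded and $\mathbf E|h_\theta-h_{T(P)}|=|\mu|$. By Lemma 5.1 the event $\mathcal E_\theta$ is asymptotically equivalent to $\{Z_n>x\}$, where
$$Z_n=n^{-1/2}\sum_{i=1}^nI(X_i,T,P)+z_\alpha\sigma(T,P).$$
The sequence $Z_n$ is tight. Applying this and (10) to a fine finite grid of values of $x$ gives $\sqrt n(C_{n,\alpha}-T(P))-Z_n\to0$ in probability. □

PROOF OF THEOREM 3.1 (c): It suffices to consider sequences $(P,\theta)$ along which $\sqrt n\mu\to-c\in[-\infty,0]$ and $\zeta(P,\theta)\to\zeta>0$. If $c=\infty$ then $\mathbf P_P(C_{n,\alpha}>\theta)\to0$ and there is nothing to prove. Otherwise (10) and Lemma 5.1 give
$$\limsup\mathbf P_P(C_{n,\alpha}>\theta)\le\Phi\big(z_\alpha-c/(k\sqrt\zeta)\big).$$
Take $b>c/(k\sqrt\zeta)$ and, for large $n$, define $Q$ by
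$$\frac{dQ}{dP}=1+\frac{b\,(h_{1,\theta}-\mu)}{\sqrt{n\zeta}}.$$
Expanding the product measure gives $\sqrt n\mu(Q,\theta)\to-c+kb\sqrt\zeta>0$. Thus eventually $H_Q(\theta)<\beta$, which implies $T(Q)>\theta$ and $\mathbf P_Q(C_n'>\theta)\ge\alpha$.

Under $P$ the log likelihood ratio of the sample tends to $N(-b^2/2,b^2)$. The Neyman-Pearson lemma therefore gives
$$\liminf\mathbf P_P(C_n'>\theta)\ge\Phi(z_\alpha-b).$$
Letting $b$ decrease to $c/(k\sqrt\zeta)$ proves the first claim. For the second, $\sqrt n\mu\to c\ge0$ and we replace $b$ by $-b$ in the definition of $Q$. Then $T(Q)\le\theta$, and the two probabilities are compared in the same way with $\Phi(-z_\alpha-c/(k\sqrt\zeta))$. □

PROOF OF THEOREM 3.1 (d): The lower bound on $\zeta$ was used only when $H_P(\theta)\to\beta$. Let $X_1'$ be an independent copy of $X_1$. The difference $h_\theta(X_1,X_2,\dots)-h_\theta(X_1',X_2,\dots)$ takes values in $\{-1,0,1\}$ and has constant sign given $(X_1,X_1')$. The Efron-Stein inequality [9] therefore gives
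$$H_P(\theta)(1-H_P(\theta))\le\frac k2\,\mathbf E|h_{1,\theta}(X_1)-h_{1,\theta}(X_1')|\le\frac k2\sqrt{2\zeta(P,\theta)}.$$
So the lower bound holds automatically. □

## 6 High breakdown location and scale functionals

### 6.1 Definition and breakdown point

As in [6], $B(P,\epsilon)$ denotes the ball in the Kuiper metric, which is the supremum of $|P(I)-Q(I)|$ over intervals $I$. We write $\Delta(P)$ for the mass of the largest atom of $P$ and $W(\eta)=\{P:\Delta(P)<\eta\}$.

Let $k\ge17$ be odd, and let $L_k$ and $S_k$ be symmetric, affinely equivariant location and scale statistics of $k$ observations. They need not be robust. We write med and MAD for the median and the median absolute deviation of the $k$ observations, and $[y;a,b]$ for the point of $[a,b]$ nearest to $y$. With $c_k=\log k$ and an auxiliary standard normal variable $Z$ we put
$$t_L=[L_k;\ \mathrm{med}-c_k\mathrm{MAD},\ \mathrm{med}+c_k\mathrm{MAD}]+\mathrm{MAD}\cdot Z/k,$$
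$$t_S=[S_k;\ \mathrm{MAD}/c_k,\ c_k\mathrm{MAD}]\,\exp(Z/k).$$
Let $T_L^k(P)$ and $T_S^k(P)$ be the midpoints of the intervals of medians of $t_L$ and $t_S$. These are affinely equivariant U-quantile functionals with $\beta=1/2$.

If $P$ is continuous then $\mathrm{MAD}>0$ almost surely, so $t_L$ and $t_S$ have continuous distributions. Theorem 3.1 (a) then holds with equality. We put $\eta_k=1/2-2/\sqrt k$.

**Theorem 6.1** *(a) $T_L^k$ is bounded on $B(P,\epsilon)$ for every $P$ and every $\epsilon<1/2$.*

*(b) $\log T_S^k$ is bounded on $B(P,\epsilon)$ for every $\epsilon<\eta_k-\Delta(P)$.*

*(c) For fixed $\alpha$ the corresponding bound $C_{n,\alpha}$ lies in a fixed compact subset of $\mathbb R$, respectively $(0,\infty)$, with probability tending to one uniformly over these balls.*

*(d) If $L_k$ and $S_k$ are continuous, both functionals are weakly continuous at every $P\in W(\eta_k)$.*

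PROOF: For $\epsilon<1/2$ choose a bounded interval $I$ with $P(I)-\epsilon>1/2$. As $k$ is odd, the probability that a majority of the observations lies in $I$ exceeds $1/2$ by a fixed amount for all $Q\in B(P,\epsilon)$. On this event $\mathrm{med}\in I$ and $\mathrm{MAD}\le|I|$. Hence there are $K<\infty$ and $\epsilon'>0$ with
$$\mathbf P_Q(|t_L|+t_S<K)\ge1/2+\epsilon'.$$
This proves (a) and bounds $T_S^k$ from above.

For $\epsilon$ as in (b) there is a $\delta>0$ such that every interval of length $2\delta$ has mass at most $\eta_k$ under every $Q\in B(P,\epsilon)$. If $\mathrm{MAD}\le\delta$, one such interval contains a majority of the observations. The Kolmogorov distance between their empirical distribution and $Q$ then exceeds $1/\sqrt k$. By Massart's inequality [14] this has probability at most $2e^{-2}<0.28$. Thus $\mathbf P_Q(t_S>\delta/(ec_k))>0.7$, which proves (b).

Part (c) follows from these two estimates, (10) and the cases $c=\pm\infty$ of Lemma 5.1.

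For $P\in W(\eta_k)$ the MAD is positive with positive probability. The distribution functions of $t_L$ and $t_S$ are then strictly increasing on $\mathbb R$ and $(0,\infty)$ respectively, so their medians are unique. These distributions depend weakly continuously on $P$, which gives (d). □

The value 1/2 in (a) is the highest possible for a translation equivariant functional (Davies and Gather [7]).

### 6.2 The influence function

Minsker [15] showed that taking the median over all subsamples, rather than over disjoint ones, restores the efficiency of the median of means. The next lemma expresses the same phenomenon.

Let $P$ have a locally absolutely continuous density $f$. We put $\ell=-f'/f$ in the location case and $\ell(x)=-1-xf'(x)/f(x)$ in the scale case, and assume $\ell\in L^2(P)$.

**Lemma 6.1.** *Let $t_k$ be symmetric equivariant location or scale statistics with median functionals $T^k$. Suppose that under $P$*
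$$t_k=\theta_0+\frac1k\sum_{i=1}^k\psi(X_i)+o_p(k^{-1/2}),\tag{11}$$
*where $\psi\in L^2(P)$ has mean zero. Suppose also that $\int\psi\ell\,dP$ equals $1$ in the location case and $\theta_0>0$ in the scale case. Then $P$ is regular for all large $k$, and $I(\cdot,T^k,P)\to\psi$ in $L^2(P)$.*

PROOF: Put $\Sigma_k=k^{-1/2}\sum\psi(X_i)$ and $\nu^2=\int\psi^2dP$. By (11), $\sqrt k(T^k(P)-\theta_0)\to0$. Hence the indicators of $t_k>T^k(P)$ and of $\Sigma_k>0$ differ by $o(1)$ in $L^2$.

For a variable $G$ which is symmetric in the observations put $\Pi G=\sqrt k(\mathbf E(G|X_1)-\mathbf EG)$. Bessel's inequality gives $\|\Pi G\|_2\le\|G\|_2$. For $\delta>0$, the mean value theorem and the central limit theorem give the pointwise limit
$$\Pi\,\Phi(\Sigma_k/\delta)\to\psi\big/\sqrt{2\pi(\nu^2+\delta^2)}.$$
The left hand side is dominated by a multiple of $1+|\psi|$, so the convergence holds in $L^2(P)$. On letting $\delta\to0$ we obtain
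$$u_k:=\Pi\,1\{t_k>T^k(P)\}\to\psi/(\nu\sqrt{2\pi})\quad\text{in }L^2(P).$$

In the location case, $H_P(\theta+\delta)$ is the probability of $t_k\le\theta$ under the density $f(x+\delta)$. This density is differentiable in $L^1$ at $\delta=0$ with derivative $-\ell f$. Hence $H_P$ is differentiable, and at $\theta=T^k(P)$
$$h_{1,\theta}=u_k/\sqrt k,\qquad H_P'(\theta)=k\int h_{1,\theta}\,\ell\,dP.$$
Thus $P$ is regular for large $k$, and $I(\cdot,T^k,P)=u_k/\int u_k\ell\,dP\to\psi$.

In the scale case the densities $e^\delta f(e^\delta x)$ give the same formula for $\theta H_P'(\theta)$. Then $I(\cdot,T^k,P)=T^k(P)u_k/\int u_k\ell\,dP\to\psi$. □

**Corollary 6.1** *Let $\epsilon>0$ and finitely many symmetric densities with finite Fisher information for location be given. There exist affinely equivariant functionals $T_L$ and $T_S$, defined for all distributions, and randomized confidence intervals for them with the following properties.*

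*(a) At every level and sample size the coverage probability is the nominal one for all continuous $P$, and at least the nominal one for all $P$.*

*(b) $T_L$ has breakdown point $1/2$. The pair $(T_L,\log T_S)$ has breakdown point at least $1/2-\epsilon-\Delta(P)$ whenever this is positive.*

*(c) At each given density the asymptotic length of the location interval is at most $1+\epsilon$ times that corresponding to the Cramér-Rao bound. The same holds for the relative length of the scale interval at the normal distribution.*

PROOF: Stone [22] constructed translation and scale equivariant estimators $\hat\theta_k$ of the centre of symmetry which are asymptotically normal with the Cramér-Rao variance at every symmetric density with finite Fisher information. Being regular and efficient, they satisfy (11) with $\psi=\ell/\int\ell^2dP$ (van der Vaart [23], Lemma 8.14). So does $L_k(x)=(\hat\theta_k(x)-\hat\theta_k(-x))/2$, which is affinely equivariant. For $S_k$ we take the standard deviation. At $N(0,1)$ it satisfies (11) with $\theta_0=1$ and $\psi=\ell/2=(x^2-1)/2$.

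For continuous $P$ the sequences med, MAD and $1/\mathrm{MAD}$ are tight. As $c_k\to\infty$, the truncations in $t_L$ and $t_S$ are inactive with probability tending to one. The noise is $O_p(1/k)$. Hence $t_L$ and $t_S$ also satisfy (11). For a sufficiently large fixed odd $k$ the claims follow from Lemma 6.1 and Theorems 3.1 and 6.1. □

If only the Gaussian challenge is of interest, $L_k$ may be taken to be the mean.

### 6.3 Exactness and locally uniform linearity

Conditions L1.4 and L2 of [6] imply that a locally uniformly linearizable functional has at each $P$ an influence function which is not identically zero. This conflicts with exactness. Note that every finite equivariant location bound satisfies $C(x,\dots,x)=x$ almost surely.

**Theorem 6.2** *Let $T_L$ be an affinely equivariant location functional on $W(\eta)$, $0<\eta\le1$. Suppose that for some level and sample size it has an exact bound $C$ with $C(x,\dots,x)=x$. Then $T_L$ is constant on a total variation neighbourhood of some $P\in W(\eta)$. In particular it is not locally uniformly linearizable.*

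PROOF: Take a uniform distribution on more than $1/\eta$ points. One of its atoms differs from its location. An affine transformation therefore gives a $P_0\in W(\eta)$ with an atom of mass $p>0$ at zero and $T_L(P_0)<0$. Let $P_1$ be its reflection and put $P_u=(1-u)P_0+uP_1\in W(\eta)$.

The function
$$\mathbf P_{P_u}(C>0)+\tfrac12\mathbf P_{P_u}(C=0)$$
is a polynomial in $u$. By (1) it is at most $\alpha$ at $u=0$ and at least $\alpha$ at $u=1$, so it equals $\alpha$ for some $u$. As $\mathbf P_{P_u}(C=0)\ge p^n$, the inequalities
$$\mathbf P_Q(C>0)<\alpha<\mathbf P_Q(C\ge0)$$
hold for $Q=P_u$, and hence throughout a total variation neighbourhood of $P_u$. By (1) they force $T_L(Q)=0$. □

## 7 Examples

### 7.1 Classical functionals

For $t=(x_1+x_2)/2$ and $\beta=1/2$ we obtain the Hodges-Lehmann functional. Its intervals have precisely the nominal coverage at every continuous distribution, symmetric or not. By Theorem 3.1 (d) the bounds are asymptotically most accurate uniformly over all distributions. At a symmetric square integrable density $f$ we have $\sigma^2=1/(12(\int f^2)^2)$, as for the Wilcoxon interval.

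Part (d) also applies to the mean truncated to lie between the $j$th smallest and the $j$th largest of $k$ observations, where $j=\lceil(1/2-\epsilon)k\rceil$ and $0<\epsilon<1/4$. For large $k$, the argument of Theorem 6.1 (a) gives a breakdown point of at least $1/2-2\epsilon$, and Lemma 6.1 gives a Gaussian efficiency of at least $1-\epsilon$.

Taking $t=|x_1-x_2|$ and $\beta=1/4$ gives exact bounds for the scale functional of Rousseeuw and Croux [17].

### 7.2 Bounded parameters

Let $T(P)=\mathbf E_Pq(X_1,\dots,X_k)$ with $0\le q\le1$. Put $t=q+U'$ with $U'$ uniform on $[-1,1]$. Then $H_P$ is continuous and equals $(1+\theta-T(P))/2$ on $[0,1]$, so $T$ is a U-quantile functional with $\beta=1/2$.

Here (1) holds with equality for every $P$, including discrete ones. The bounds are efficient whenever the corresponding U-statistic is non-degenerate. After rescaling, this covers the mean and variance of a bounded variable, and Kendall's tau without an assumption of independence. The Bernoulli mean shows that randomization cannot in general be avoided.

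### 7.3 Two samples

For independent samples $X_1,\dots,X_{n_1}$ and $X_1',\dots,X_{n_2}'$ put $A_{ij}=\operatorname{sign}(X_j'-X_i)$. Call two pairs neighbours if they share an observation, and take $\gamma^2=1/n_1+1/n_2$. Then G1 holds. The double sum in $v(a)$ is the sum of the squared row and column sums less $\sum a_{ij}^2$. Hence $v\ge-1/(n_1+n_2)$, which gives G2.

Once both sample sizes exceed an absolute constant, Theorem 4.1 with $r=\lfloor\gamma^{-1/\kappa}\rfloor$ gives an unbiased one-sided test of
$$\mathbf P(X<X')=\mathbf P(X>X').$$
This is the non-parametric Behrens-Fisher hypothesis (Brunner and Munzel [4]). The rejection probability is exactly $\alpha$ at every pair of distributions satisfying it. By Theorem 4.1 (d) the test is asymptotically equivalent to the studentized Mann-Whitney test $w/\sqrt v>z_{1-\alpha}$ whenever both sample sizes tend to infinity, $w$ has a continuous limit distribution and $v$ has a positive constant limit.

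### 7.4 Conclusions

The functionals with finite exact bounds are precisely the U-quantile functionals. In non-degenerate situations exactness for these functionals entails no first order loss. The class is large enough to combine affine equivariance, a high breakdown point and nearly full efficiency. The price is auxiliary randomization and, for location, the loss of locally uniform linearity.

The level is correct for every $n$, but the efficiency statements are asymptotic. We have not optimized $\kappa$, and for small $n$ the procedure reduces to a sign interval on disjoint blocks. How much efficiency can be retained at moderate sample sizes remains open.
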